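# Classifying Perturbation Types for Plug-and-Play Robustness Is Either Impossible or Unnecessary

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to resist several perturbation types is to train a specialist for each type and let a router choose among them. The main promise of this design is modularity: any robust specialist can be plugged in, and the pipeline stays robust. We determine when this promise can be kept, for every pair of norms and data with Gaussian noise. The answer is one geometric quantity $\tau$.

Suppose the specialists tolerate $\lambda$ times the attack radius, and $\lambda$ is small compared with $\tau/\log d$. Then on *every* such dataset, *every* router can be driven to 49% error by a specialist that is almost as robust as the one it replaces. If $\lambda$ is large compared with $\tau$ and the data form separated clusters, a modular router exists. In that case a denoiser followed by a *single* specialist works as well.

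For $\ell_p$ types, the impossibility persists when the router is retrained with query access to the specialists. Our main tool is a statistical theorem: up to a factor $O(\log d)$, the same geometric quantity gives the Gaussian minimax risk over any symmetric convex body, in any norm.

## 1. Introduction

Robustness to one norm rarely carries over to another, and models trained against a union of norms lose accuracy on each of them (Tramèr & Boneh, 2019; Maini et al., 2020b). Maini et al. (2020a) proposed *Classify Then Predict*: identify the perturbation type, then consult a model trained for that type. They argued that an attack which misleads the router becomes too weak to fool the specialist, and they analyzed this trade-off for one Gaussian model with two particular linear specialists. Their conclusion singles out modularity as the chief benefit, since better specialists could be inserted without further training. Routing among robust experts remains an active approach (Zhang & Wang, 2026), and the same trade-off is still invoked in its support (Xie et al., 2026).

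If modularity held in general, robustness against a union would reduce to robustness against single types. Existing theory does not decide this. For example, Goldenshluger et al. (2015) give near-optimal Gaussian tests between unions of convex sets, but they design all the component tests together.

We characterize modularity for two arbitrary norms, up to a logarithmic factor (Theorem 2). It is achievable when perturbations of both types can be *estimated* to within the tolerance of one specialist, and that specialist then makes the other redundant. Otherwise there is no trade-off to exploit. Attacks of the two types can have exactly the same distribution, while each defeats a specialist for the other type. In the model of Maini et al. (2020a), a superpolynomially small change in one specialist's robust error breaks every router (Theorem 3).

The proof passes through a question in statistics: what is the minimax risk of estimating a Gaussian mean in a convex body? Answers are known for linear functionals (Donoho, 1994), Euclidean loss (Neykov, 2023), and structured families of sets and norms (Ma & Wu, 2015; Juditsky & Nemirovski, 2020). Theorem 1 covers all symmetric convex bodies and all norms, up to $O(\log d)$. We know of no earlier result of this generality.

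Several ingredients are borrowed. The duality between large convex sets and subgaussian laws follows Dadush et al. (2019). Our attack uses the innovation process of filtering theory, which also underlies stochastic localization (Eldan, 2013). The modified specialists are backdoors in the spirit of Goldwasser et al. (2022), with triggers resembling quantization watermarks (Chen & Wornell, 2001). Perturbations that leave Gaussian data looking Gaussian also appear in Mendelson et al. (2024), and related couplings in Hua et al. (2026). Here the perturbation must in addition follow a direction chosen independently of the noise.

## 2. Estimation with Multiple Perturbations

### 2.1. Problem Setting

An example is a pair $(x,y)\in\mathbb R^d\times\{\pm1\}$ with

$$x=u+g,\qquad g\sim\mathcal N(0,\sigma^2I)\ \text{ independent of }(u,y). \tag{1}$$

The law of $(u,y)$ is arbitrary. Maini et al. (2020a) take $u=y\mu$. Any nonsingular noise covariance reduces to (1) by a linear change of variables.

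Classifiers are Borel maps. The robust error of $M$ against a set $\Delta$ is

$$\operatorname{err}(M,\Delta)=\mathbb P\big[\exists\,\delta\in\Delta:\ M(x+\delta)\ne y\big].$$

We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants.

### 2.2. Perturbation Types

A *type* is a body $\Delta$, meaning a compact, convex, origin-symmetric set with nonempty interior. Its norm is $\|\cdot\|_\Delta$ and its polar is $\Delta^\circ$. For bodies $\Gamma$ and $N$, define the *hidden radius*

$$\tau(\Gamma,N)=\inf_K\ \sup_{v\in\Gamma\cap K}\|v\|_N, \tag{2}$$

where $K$ ranges over closed symmetric convex sets with $\mathbb P[g\in K]\ge 1/2$. It measures how large in $N$ a perturbation from $\Gamma$ can be while passing for noise.

The hidden radius is nondecreasing in $\Gamma$ and in $\sigma$. Multiplying both by $\kappa$ multiplies it by $\kappa$. It is positive, because every admissible $K$ contains the ball of radius $\sigma/2$. We also put

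$$\ell(\Gamma)=\log\Big(2+\min\big\{d,\ \max_{v\in\Gamma}|v|/\sigma\big\}\Big)\le\log(2+d).$$

### 2.3. Perturbations that cannot be estimated can be hidden exactly

Let

$$\rho(\Gamma,N)=\inf_{\phi}\ \sup_{v\in\Gamma}\ \mathbb E\|\phi(v+g)-v\|_N$$

be the minimax risk over all estimators $\phi$.

**Theorem 1** (Estimation and hiding). *Let $\Gamma,N$ be any bodies, and write $\tau=\tau(\Gamma,N)$ and $\ell=\ell(\Gamma)$.*

*(a) $c\,\tau/\ell\le\rho(\Gamma,N)\le C\tau$.*

*(b) There are $G\sim\mathcal N(0,\sigma^2I)$, a random $\theta\in N^\circ$ independent of $G$, and a random $C^1$ path $(\xi_s)_{s\in[0,1]}$ in $\Gamma$ such that:*

- *$G+\xi_s\sim\mathcal N(0,\sigma^2I)$ for every $s$;*
- *with probability at least $0.9998$, $\ \frac{d}{ds}\langle\theta,\xi_s\rangle\ge c\,\tau/\ell$ for all $s$.*

In part (b), the adversary pushes the input along a secret direction without changing its distribution. To do so, it adds a random vector gradually and keeps subtracting an observer's best estimate of that vector. If the estimate catches up, it supplies a new random vector with nearly the same $N$-norm and about half the second moment. This can happen only $O(\ell)$ times. Appendix A contains the proof.

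## 3. Modular Perturbation Classification

### 3.1. The Plug-and-Play Model

Given types $\Delta_1,\dots,\Delta_k$, a *router* is a map $R:\mathbb R^d\to\{1,\dots,k\}$. It may depend on the data distribution and need not be efficient. With specialists $M_1,\dots,M_k$, the pipeline is

$$f(z)=M_{R(z)}(z).$$

For $\lambda\ge1$, we call the router *$(\lambda,\eta)$-modular* if, for all specialists,

$$\operatorname{err}\Big(f,\bigcup_j\Delta_j\Big)\le\sum_j\operatorname{err}(M_j,\lambda\Delta_j)+\eta. \tag{3}$$

The *overhead* $\lambda$ is the extra robustness demanded of the specialists. The proposal of Maini et al. (2020a) corresponds to $\lambda=1$.

For positive results, we call the data *$\eta$-separated* if $u$ takes $m<\infty$ values and

$$\operatorname{dist}(u-u',\ \Delta_i+\Delta_j)>2b,\qquad b=\sigma\sqrt{2\log(4m^2k^2/\eta)},$$

for all distinct values $u,u'$ and all $i,j$. The distance is Euclidean. The negative results need no such assumption.

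### 3.2. The Price of Modularity

For two types, put $\Gamma=\Delta_1+\Delta_2$, $\ell=\ell(\Gamma)$, and

$$\tau=\min\{\tau(\Gamma,\Delta_1),\ \tau(\Gamma,\Delta_2)\}. \tag{4}$$

**Theorem 2** (Impossible or unnecessary). *Let $\Delta_1,\Delta_2$ be any two types and let $0<\eta\le1/2$.*

*(a) Suppose $1\le\lambda\le c\eta\tau/\ell$. Take any data of the form (1), any router, and any specialists $M_1,M_2$. Then some $M_j$ can be replaced by a classifier $M_j'$ with*

$$\operatorname{err}(M_j',\lambda\Delta_j)\le\operatorname{err}(M_j,\lambda\Delta_j)+\eta,$$

*so that the pipeline has error at least $0.49$ against $\Delta_1\cup\Delta_2$.*

*(b) Suppose the data are $\eta$-separated and $\lambda\ge1+C\tau\sqrt{\log(2/\eta)}$. Then a $(\lambda,\eta)$-modular router exists. Moreover, if $j$ attains the minimum in (4), there is a denoiser $\phi:\mathbb R^d\to\mathbb R^d$ such that every classifier $M$ satisfies*

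$$\operatorname{err}(M\circ\phi,\ \Delta_1\cup\Delta_2)\le\operatorname{err}(M,\lambda\Delta_j)+\eta.$$

*(c) For $k$ types, let $\tau$ be the largest value of (4) over all pairs. On $\eta$-separated data there is a $(\lambda,\eta)$-modular router with $\lambda=\big(1+C\tau\sqrt{\log(k/\eta)}\big)^2$.*

Fix a small $\eta$, and suppose the clusters are far enough apart for accurate specialists to exist. Then the least possible overhead lies between constant multiples of $\max\{1,\tau/\ell\}$ and $1+\tau$. By Theorem 1(a), it is also a minimax estimation risk, up to the same factor and an additive constant.

In the same setting, parts (a) and (c) apply to polynomially many types. Every subfamily admits polylogarithmic overhead if and only if every pair has polylogarithmic $\tau$.

For part (a), we use two hidden paths to build one random input $z$. It is both a type-1 attack on a correctly distributed example and a type-2 attack on another. The router sends $z$ to one of the specialists at least half the time. We alter that specialist on a sparse random family of slabs, which its own perturbations rarely reach and the other type crosses freely. Appendix B contains the proof.

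## 4. Evaluation for $\ell_p$ Types

### 4.1. Computing the Hidden Radius

For $\ell_p$ balls, $1\le p\le\infty$, a cube is a nearly optimal choice of $K$. Put

$$a_j=\max\{\|v\|_{\Delta_j}:\ v\in\Gamma,\ \|v\|_\infty\le\sigma\},\qquad a=\min\{a_1,a_2\}.$$

Appendix C shows that

$$c\,a_j\le\tau(\Gamma,\Delta_j)\le C a_j\sqrt{\log(2d)}. \tag{5}$$

For an $\ell_1$ ball of radius $\epsilon_1$ and an $\ell_\infty$ ball of radius $\epsilon_\infty$, the value of $a$ is within $1$ of

$$\min\left\{\frac{d\,\min(\epsilon_\infty,\sigma)}{\epsilon_1},\ \frac{\min(\epsilon_1,\sigma)}{\epsilon_\infty}\right\}. \tag{6}$$

So, up to logarithmic factors, these types can be combined without overhead exactly when one ball contains the other or contains the typical noise.

### 4.2. Retraining the Router

One might refit the router whenever a specialist changes. A *$Q$-query trainer* is a randomized procedure that evaluates the specialists at up to $Q$ adaptively chosen points and then outputs a router. It knows the data distribution and has unlimited computation.

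**Theorem 3** (Retraining does not help). *Let $\Delta_1,\Delta_2$ be $\ell_p$ balls with any exponents and radii. Let $0<\eta\le1/2$ and $n=\lceil\log_2(12000(Q+1)/\eta)\rceil\le d$. Suppose*

$$1\le\lambda\le\frac{c\,a}{n^2\log(2+d)}.$$

*Then the conclusion of Theorem 2(a) holds against every $Q$-query trainer, even though it is run after the replacement. The pipeline error is averaged over the trainer's coins.*

In the model of Maini et al. (2020a), $\epsilon_1=\alpha+2\sigma$ and $\epsilon_\infty=\epsilon_1/\sqrt d$, where $\alpha$ is the mean of the strong feature. Hence $a\ge\sigma\sqrt d/(\alpha+2\sigma)$. Fix $\alpha/\sigma$ and let $d$ grow. Theorem 3 then applies with $\lambda=1$ and

$$Q,\ 1/\eta=\exp\big(\Omega(d^{1/4}/\sqrt{\log d})\big).$$

This does not contradict their analysis, which concerns two specific specialists. It shows that the robust accuracy of those specialists is not what guarantees the robustness of the pipeline.

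## 5. Conclusion

For two norms, a router can guarantee robustness from the specialists' robust errors alone only when, up to a logarithmic factor, denoising makes one specialist redundant. Outside this regime, a guarantee must use further information about how each specialist behaves under the other type of attack.

The negative results concern worst-case specialists. They do not assert that adversarial training produces such models. Two questions remain open: whether the factor $\ell$ can be removed, and what the exact overhead is for one fixed family of more than two types.

## A. Estimation and hiding (Theorem 1)

By scaling, take $\sigma=1$. Write $\|\cdot\|=\|\cdot\|_N$ and fix $\beta=10^{-4}$. We use the standard fact that every $K$ admissible in (2) satisfies

$$\mathbb P[g\notin sK]\le2e^{-cs^2}\quad(s>0),\qquad\mathbb E\|g\|_K\le C \tag{7}$$

(Ledoux & Talagrand, 1991, Section 3.1).

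### A.1. Observing a Random Perturbation

Let $V\in\Gamma$ be finitely supported, and let $B$ be an independent standard Brownian motion in $\mathbb R^d$. For $s\in[0,1]$, define

$$Y_s=sV+B_s,\qquad m_s=\mathbb E[V\mid Y_r,\ r\le s].$$

Then $m$ is a continuous martingale in $\Gamma$. The innovation theorem states that $Y_s-\int_0^s m_r\,dr$ is a standard Brownian motion (Liptser & Shiryaev, 2001, Chapter 7).

Call $V$ *$h$-elusive* if some map $\theta$ from its support to $N^\circ$ satisfies

$$\mathbb P\Big[\inf_{s\le1}\langle\theta(V),V-m_s\rangle\ge h\Big]\ge1-2\beta.$$

Our aim is to find such a vector with $h\ge c\tau/\ell$.

Call $V$ *$(t,L)$-subgaussian* if $\mathbb Ee^{\langle w,V\rangle}\le Le^{t^2|w|^2/2}$ for all $w\in\mathbb R^d$.

**Lemma 4.** *If $V$ is $(t,L)$-subgaussian, then $\mathbb E|m_1|^2\le t^2\,\mathbb E|V|^2+2t^2\log L$.*

*Proof.* Let $\pi$ be the law of $V$ and $\nu$ its posterior at time $1$, which depends only on $Y_1$. The entropy variational inequality gives

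$$\langle w,m_1\rangle\le \mathrm{KL}(\nu\|\pi)+\log L+t^2|w|^2/2.$$

Taking $w=m_1/t^2$ yields $|m_1|^2\le2t^2(\mathrm{KL}(\nu\|\pi)+\log L)$. Finally, $\mathbb E\,\mathrm{KL}(\nu\|\pi)=I(V;V+B_1)\le\mathbb E|V|^2/2$. ∎

### A.2. A Subgaussian Starting Point

**Lemma 5.** *There is a finitely supported $(1,4)$-subgaussian $V\in\Gamma$ with $\|V\|\ge\tau/4$ always and $\mathbb E|V|^2\le8d$.*

*Proof.* The set $F=\{v\in\Gamma:\|v\|\ge\tau/2\}$ is compact and nonempty. Let $e_w(v)=e^{\langle w,v\rangle-|w|^2/2}$.

Suppose no law on $F$ is $(1,4)$-subgaussian. By the minimax theorem, some finite convex combination $\Psi$ of the functions $e_w$ exceeds $4$ throughout $F$. This function is positive and convex, and $\mathbb E\Psi(g)=1$. By Markov's inequality,

$$K=\{v:\Psi(v)+\Psi(-v)\le4\}$$

is admissible in (2). It misses $F$, which gives $\tau\le\tau/2$, a contradiction.

So such a law exists. Partition $F$ into finitely many Borel sets of $N$-diameter at most $\tau/4$, and replace each point by the conditional mean of its set. The resulting vector lies in $\Gamma$ and has norm at least $\tau/4$. It remains $(1,4)$-subgaussian by Jensen's inequality.

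Averaging the subgaussian bound over $w\sim\mathcal N(0,I/2)$ gives $\mathbb Ee^{|V|^2/4}\le4\cdot2^{d/2}$. Hence $\mathbb E|V|^2\le8d$. ∎

### A.3. The Contraction Step

Set $A=4/\beta^2$ and $t=(2A)^{-1/2}$.

**Lemma 6.** *Let $V\in\Gamma$ be finitely supported and $(t,L)$-subgaussian, with $\|V\|\ge r$ always. If $V$ is not $h$-elusive, there is a finitely supported $(t,AL)$-subgaussian $V^+\in\Gamma$ with*

$$\|V^+\|\ge r-h\ \text{ always},\qquad\mathbb E|V^+|^2\le\tfrac12\mathbb E|V|^2+\log L.$$

*Proof.* For $v$ in the support of $V$, let $\mathcal C_v$ be the set of points $p\in\Gamma$ satisfying

$$\psi(p)\le\beta^{-1}\,\mathbb E\Big[\sup_{s\le1}\psi(m_s)\ \Big|\ V=v\Big] \tag{8}$$

for every convex $\psi:\mathbb R^d\to[0,\infty)$. This set is compact and convex, and it contains $m_0$. Call $v$ *near* if some $p(v)\in\mathcal C_v$ has $\|v-p(v)\|\le h$.

Suppose $v$ is not near. Separation gives $\theta(v)\in N^\circ$ with $\langle\theta(v),v-p\rangle>h$ for all $p\in\mathcal C_v$. Let $S$ be the first time at which $\langle\theta(v),v-m_s\rangle$ attains its minimum. Let $E$ be the event that this minimum is below $h$.

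We claim that $\mathbb P[E\mid V=v]<\beta$. Otherwise $p=\mathbb E[m_S\mid E,V=v]$ satisfies (8) by Jensen's inequality, and so lies in $\mathcal C_v$. But $\langle\theta(v),v-p\rangle\le h$, a contradiction.

If $V$ were near with probability at most $\beta$, the claim would make it $h$-elusive. So it is near with probability more than $\beta$. Let $V^+$ have the law of $p(V)$ conditioned on this event. Then $\|V^+\|\ge r-h$, and (8) gives

$$\mathbb E\psi(V^+)\le\beta^{-2}\,\mathbb E\sup_{s\le1}\psi(m_s).$$

Apply Doob's $L^2$ inequality to the submartingales $e^{\langle w,m_s\rangle/2}$ and $|m_s|$. This yields

$$\mathbb Ee^{\langle w,V^+\rangle}\le A\,\mathbb Ee^{\langle w,m_1\rangle}\le A\,\mathbb Ee^{\langle w,V\rangle},\qquad\mathbb E|V^+|^2\le A\,\mathbb E|m_1|^2.$$

Lemma 4 and $At^2=1/2$ finish the proof. ∎

### A.4. Finding an Elusive Vector

**Lemma 7.** *Some finitely supported $V\in\Gamma$ is $(c\tau/\ell)$-elusive.*

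*Proof.* Let $V_0$ be $t$ times the vector of Lemma 5. It is $(t,4)$-subgaussian and has norm at least $t\tau/4$. Put

$$D=\big\lceil\log_2(2+\mathbb E|V_0|^2)\big\rceil\le C\ell,\qquad h=\frac{t\tau}{8D}.$$

Apply Lemma 6 repeatedly. If an $h$-elusive vector appears, we are done. Otherwise we reach $V_D$ with

$$\|V_D\|\ge t\tau/8\ \text{ always},\qquad\mathbb E|V_D|^2\le1+2\log(4A^D)\le CD.$$

Some point of its support therefore has Euclidean norm at most $C\sqrt D$. Shrinking that point gives $v\in\Gamma$ with $|v|\le\sqrt\beta/2$ and $\|v\|\ge c\tau/\sqrt D$.

Let $V$ be uniform on $\{\pm v\}$. It is $(|v|,1)$-subgaussian, so Lemma 4 gives $\mathbb E|m_1|^2\le|v|^4$. By the maximal inequality,

$$\mathbb P\Big[\sup_s|m_s|>|v|/2\Big]\le4|v|^2\le\beta.$$

Choose $\theta_0\in N^\circ$ with $\langle\theta_0,v\rangle=\|v\|$, and set $\theta(\pm v)=\pm\theta_0$. Each $m_s$ is a multiple of $v$, so $V$ is $(\|v\|/2)$-elusive. ∎

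### A.5. Combining the Results

**Part (b).** Apply Lemma 7 to $\Gamma/2$, whose hidden radius is at least $\tau/2$. Set

$$G=B_1,\qquad\theta=\theta(V),\qquad\xi_s=\int_0^s(V-m_r)\,dr\in\Gamma.$$

Then $\theta$ is independent of $G$, and elusiveness is the required bound on the derivative. Moreover,

$$G+\xi_s=\Big(Y_s-\int_0^sm_r\,dr\Big)+(B_1-B_s).$$

The two terms are independent centered Gaussians with covariances $sI$ and $(1-s)I$.

**Part (a), lower bound.** Take $V$ from Lemma 7. For any estimator $\phi$, conditional Jensen gives $\mathbb E\|\phi(Y_1)-m_1\|\le\mathbb E\|\phi(Y_1)-V\|$. Hence

$$2\,\mathbb E\|\phi(Y_1)-V\|\ge\mathbb E\|V-m_1\|\ge(1-2\beta)\,c\tau/\ell.$$

**Part (a), upper bound.** Choose an admissible $K$ with $\Gamma\cap K\subseteq2\tau N$. Let $\phi(z)$ minimize $\|z-v'\|_K$ over $v'\in\Gamma$. The error $\phi(v+g)-v$ lies in $2\Gamma$ and has $K$-seminorm at most $2\|g\|_K$. Its $N$-norm is therefore at most $4\tau\max\{1,\|g\|_K\}$. Now use (7). ∎

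## B. The price of modularity (Theorem 2)

### B.1. Probes

An *$(n,p)$-probe for type $j$* is a random element $\omega_j$ that determines three objects: a vector $G_j$, a matrix $\Theta_j$ with $n$ rows in $\Delta_j^\circ$, and a continuous map $\xi_j:[0,1]^n\to\Gamma/2$. With $T_j$ uniform on $[0,1]^n$ and independent of $\omega_j$, we require:

- **(P1)** Both $G_j$ and $G_j+\xi_j(T_j)$ have law $\mathcal N(0,\sigma^2I/2)$, and $G_j$ is independent of $\Theta_j$.
- **(P2)** With probability at least $0.9996$ over $\omega_j$, every axis-parallel cube of side $3\lambda$ contains $\Theta_j\xi_j(T_j)$ with conditional probability at most $p$.

**Proposition 8.** *Let $q=\eta\,3^{-n}/(2000(Q+1))$. If both types have $(n,p)$-probes with $p\le q/6$, then the conclusion of Theorem 2(a) holds against every $Q$-query trainer.*

The next two subsections prove this proposition.

### B.2. One Input, Two Explanations

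Sample $(u,y)$, $\omega_1,\omega_2,T_1,T_2$, and the trainer's coins independently. Put

$$x_j=u+G_1+G_2+\xi_j(T_j),\qquad j=1,2.$$

By (P1), each $(x_j,y)$ has the data distribution. Since $x_1-x_2\in\Gamma=\Delta_1+\Delta_2$, a Borel choice of decomposition gives $\delta_j\in\Delta_j$ with

$$z:=x_1+\delta_1=x_2+\delta_2.$$

Let $R$ be the router that the trainer produces from the *original* specialists. Fix $j$ with $\mathbb P[R(z)=j]\ge1/2$, and let $i$ be the other index.

The example $(x_i,y)$ does not depend on $T_j$. By (P1), it is also independent of $\Theta_j$ and the trainer's coins.

### B.3. Modifying the Specialist

Partition $\mathbb R^n$ into half-open grid cells of side $\lambda$. Independently, mark each cell $+1$ with probability $q$, mark it $-1$ with probability $q$, and otherwise leave it unmarked. If the cell containing $\Theta_jz'$ is marked, let $M_j'(z')$ be that mark. Otherwise let $M_j'(z')=M_j(z')$. We call $\Theta_j$ together with the marks the *secret*.

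**The specialist stays robust.** The rows of $\Theta_j$ lie in $\Delta_j^\circ$, so $\Theta_j(x+\lambda\Delta_j)$ meets at most $3^n$ cells. A new robust error at $(x,y)$ requires one of these cells to be marked $-y$. The data mass of new errors therefore has mean at most $3^nq\le\eta/2000$. It exceeds $\eta$ with probability at most $0.0005$ over the secret.

**The trainer does not notice.** Each query of the original run lies in a marked cell with probability $2q$. So the run with $M_j'$ returns the same router $R$, except with probability at most $2qQ\le0.001$.

**The pipeline fails.** Let $\omega$ collect all randomness except $T_j$ and the marks. Put $w(\omega)=\mathbb P[R(z)=j\mid\omega]$.

We have $\|\Theta_jz-\Theta_jx_j\|_\infty\le1\le\lambda$. Given $\omega$, the vector $\Theta_jx_j$ is a fixed translate of $\Theta_j\xi_j(T_j)$. Thus, on the event in (P2), each cell contains $\Theta_jz$ with conditional probability at most $p$.

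Consequently, as $T_j$ varies, the points $z$ with $R(z)=j$ reach at least $w(\omega)/p$ different cells. All of these points lie in $x_i+\Delta_i$. If one of the cells is marked $-y$, the pipeline with router $R$ has a robust error at $(x_i,y)$. Over the marks, this has probability at least

$$1-e^{-q\,w(\omega)/p}\ge1-e^{-6w(\omega)}\ge0.997\,w(\omega).$$

The last step uses concavity on $[0,1]$.

Averaging over $\omega$ gives failure probability at least $0.997\,(0.5-0.0004)>0.498$. After removing the two exceptional events above, more than $0.496$ remains. Given the secret and the coins, $(x_i,y)$ still has the data distribution. Hence some secret adds at most $\eta$ to the specialist's error and gives pipeline error at least $0.49$. This proves Proposition 8. ∎

**Proof of Theorem 2(a).** For each $j$, apply Theorem 1(b) to the body $\Gamma/2$, the norm of $\Delta_j$, and noise level $\sigma/\sqrt2$. The hidden radius is at least $\tau/2$, so we obtain a path with speed at least $h=c\tau/\ell$ along $\theta$.

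Such a path spends time at most $3\lambda/h$ in any interval of length $3\lambda$. It is therefore a $(1,3\lambda/h)$-probe. A fixed router is a trainer with $Q=0$, for which $q=\eta/6000$. Proposition 8 applies when $\lambda\le c'\eta\tau/\ell$ for a small absolute constant $c'$. ∎

### B.4. The Router and the Denoiser

We prove parts (b) and (c) together.

**The noise set.** Orient each pair of types as $i\to j$ so that $\tau(\Delta_i+\Delta_j,\Delta_j)\le\tau$. Choose an admissible $K_{ij}$ with

$$(\Delta_i+\Delta_j)\cap K_{ij}\subseteq2\tau\Delta_j. \tag{9}$$

Let $s=C\sqrt{\log(k/\eta)}\ge1$. By (7), $g$ lies in every $sK_{ij}$ with probability at least $1-\eta/2$.

For distinct values $u,u'$ and any types $i,j$, separation gives a unit vector $e$ with $\langle e,u-u'-v\rangle>2b$ for all $v\in\Delta_i+\Delta_j$. With probability at least $1-\eta/2$, $g$ lies in all the slabs $\{|\langle e,\cdot\rangle|\le b\}$.

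Let $K$ be the intersection of these slabs and the sets $sK_{ij}$. Then $\mathbb P[g\in K]\ge1-\eta$.

An *explanation* of $z$ with type $j$ is a representation $z=u'+g'+\delta'$, where $u'$ is a possible value of $u$, $g'\in K$, and $\delta'\in\Delta_j$. The slabs force all explanations of $z$ to use the same $u'$.

**The router.** Consider the tournament on the types that explain $z$. Let $R(z)$ be a vertex of maximum in-degree, or any type if there is no explanation. Every other vertex reaches $R(z)$ in at most two steps, since a vertex that did not would have larger in-degree.

Suppose $z=u+g+\delta$ with $g\in K$ and $\delta\in\Delta_i$. Put $\lambda_0=1+4s\tau$. If $i\to j$ and $z=u+g_j+\delta_j$ is an explanation with type $j$, then

$$\delta-\delta_j=g_j-g\in(\Delta_i+\Delta_j)\cap2sK_{ij}.$$

By (9), $\delta\in\lambda_0\Delta_j$. If also $j\to l$ and $z=u+g_l+\delta_l$ is an explanation with type $l$, then

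$$\delta-\delta_l\in\lambda_0(\Delta_j+\Delta_l)\cap2sK_{jl}.$$

Hence $\|\delta\|_{\Delta_l}\le1+4s\tau\lambda_0\le\lambda_0^2$.

It follows that $\delta\in\lambda\Delta_{R(z)}$, with $\lambda=\lambda_0$ for two types and $\lambda=\lambda_0^2$ in general. Whenever $g\in K$, a robust error of the pipeline is thus a robust error of some $M_j$ against $\lambda\Delta_j$. This proves (3).

**The denoiser.** For two types with $i\to j$, choose an explanation measurably and set $\phi(z)=u'+g'$. If there is none, set $\phi(z)=z$. For $z=x+\delta$ with $g\in K$ and $\delta\in\Delta_1\cup\Delta_2$,

$$\phi(z)-x=g'-g=\delta-\delta'\in2\Gamma\cap2sK_{ij}\subseteq4s\tau\Delta_j\subseteq\lambda_0\Delta_j.$$

So $M\circ\phi$ is robustly correct at $(x,y)$ whenever $g\in K$ and $M$ is correct throughout $x+\lambda_0\Delta_j$. ∎

## C. $\ell_p$ types (Equation 5 and Theorem 3)

The bodies $\Delta_1,\Delta_2,\Gamma$ are invariant under sign changes and permutations of the coordinates. In particular, coordinate projections map each of them into itself.

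**Proof of (5).** For the upper bound, take $K$ to be the cube of half-side $C\sigma\sqrt{\log(2d)}$.

For the lower bound, let $v$ attain $a_j$, and let $K$ be admissible. Let $v'$ be $v$ with independent uniform signs. Since $\|v\|_\infty\le\sigma$, the contraction principle (Ledoux & Talagrand, 1991, Section 4.2) and (7) give

$$\mathbb E\|v'\|_K\le\sqrt{\pi/2}\ \mathbb E\|g\|_K\le C.$$

Taking $C\ge1$, some signing satisfies $v'/C\in\Gamma\cap K$. Its $\Delta_j$-norm is $a_j/C$. ∎

**Proof of Theorem 3.** Fix $j$. Choose $n$ disjoint blocks of $\lfloor d/n\rfloor$ coordinates, spanning subspaces $E_1,\dots,E_n$.

A vector attaining $a_j$ splits into at most $2n$ pieces of at most this size. One piece has $\Delta_j$-norm at least $a_j/(2n)$, and a permutation moves it into any chosen block. Applying (5) inside $E_r$ gives

$$\tau(\Gamma\cap E_r,\ \Delta_j\cap E_r)\ge c\,a/n.$$

Independently in each $E_r$, apply Theorem 1(b) to the body $(\Gamma\cap E_r)/(2n)$, the norm of $\Delta_j\cap E_r$, and noise level $\sigma/\sqrt2$. The resulting speed is at least

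$$h=\frac{c\,a}{n^2\log(2+d)}.$$

Let $G_j$ consist of the $n$ block Gaussians, with independent $\mathcal N(0,\sigma^2/2)$ entries in the remaining coordinates. Let the rows of $\Theta_j$ be the $n$ functionals, extended by zero. They lie in $\Delta_j^\circ$ because projection onto $E_r$ maps $\Delta_j$ into $\Delta_j\cap E_r$. Let $\xi_j(T)$ be the sum of the $n$ paths, with the $r$-th stopped at the $r$-th coordinate of $T$. Then $\xi_j(T)\in\Gamma/2$, and (P1) holds.

By Markov's inequality, at least half the paths satisfy the speed bound with probability at least $0.9996$. The $r$-th coordinate of $\Theta_j\xi_j(T)$ depends only on the $r$-th coordinate of $T$. Choose the constant in Theorem 3 so that $h\ge108\lambda$. Then (P2) holds with

$$p=(3\lambda/h)^{n/2}\le6^{-n}.$$

The definition of $n$ gives $6^{-n}\le q/6$, and Proposition 8 completes the proof. ∎
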